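\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
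\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\Sig}{\boldsymbol{\Sigma}_{f|y}}
\newcommand{\hSig}{\widehat{\boldsymbol{\Sigma}}_{f|y}}
\newcommand{\hB}{\widehat{\bB}}
\newcommand{\hF}{\widehat{\bF}}
\newcommand{\hf}{\widehat{\bff}}
\newcommand{\hmu}{\widehat{\bmu}}
\newcommand{\hpsi}{\widehat{\bpsi}}
\newcommand{\om}{\omega_{p,T}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Convergence Rate of Sufficient Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the sufficient forecasting method of Fan, Xue and Yao, which applies sliced inverse regression to factors extracted from $p$ predictors over $T$ periods. Their main theorem states that the sliced covariance matrix and its leading eigenvectors are estimated at the rate $p^{-1/2}+T^{-1/2}$. We give a short, self-contained proof. The true factors are approximate eigenvectors of the Gram matrix of the data, and the Cauchy--Schwarz inequality carries this approximation over to every slice. One elementary eigenvector lemma, used twice, yields both the factors and the forecasting directions. No rotation matrix, loading estimate or matrix inverse is needed. The proof accounts for the randomness of the slices, and it allows the idiosyncratic errors to depend on the factors and on the target.
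\end{abstract}

\section{Introduction}

Factor models are a standard way to forecast one series from a large panel. \citet{sw02} extracted a few principal components from the panel and regressed the target on them. To accommodate an unknown nonlinear link, \citet{fxy17} replaced this regression by the sliced inverse regression of \citet{li91}, and called the procedure \emph{sufficient forecasting}. Their Theorem 3.1 shows that, with $p$ predictors and $T$ periods, the forecasting directions are recovered at the rate $p^{-1/2}+T^{-1/2}$.

The original proof works through the loadings. It rewrites the estimator in terms of $p$-dimensional slice means of the predictors. It then imports the consistency of the factors up to a random rotation from \citet{bn02}, and the convergence of that rotation from \citet{bn13}. From these it derives a rate for the estimated loading matrix, and then one for its left inverse. The extensions to a growing number of factors by \citet{yyx22} and \citet{lxyy22} also develop rates for the loadings.

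The theory of principal components has since been streamlined. \citet{bn20} gave shorter proofs that retain the rotation matrix, and we borrow their second-moment bounds for the noise. \citet{fwzz21} and \citet{bar26} argued directly from the perturbation theorem of \citet{dk70}. \citet{juy26} obtained rates for unrotated factors by controlling several rotation matrices. On the slicing side, \citet{por16} stressed that slices of equal size are random, and analyzed them with empirical processes indexed by the probability level of the response.

In this work, we bypass the loadings altogether. The sliced covariance depends on the estimated factors only through their averages over sets containing a fixed fraction of the sample. A mean-square bound on the factor errors controls all such averages at once, however the sets are chosen. That bound follows from a deterministic lemma on approximate eigenvectors, and the same lemma gives the rate for the directions. The only other ingredient is a law of large numbers for slice means of the \emph{true} factors.

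The contribution is thus a shorter route, and the individual devices are familiar. The factor bound is known in various forms from the papers above. The eigenvector lemma is a version of the classical residual bound \citep{dk70,par98}. We pass to cumulative slices as in \citet{por16}, and bracket their endpoints as one brackets a sample quantile \citep{bah66}. The preprint of \citet{lxyy22} remarks informally that closeness of the factors should suffice for consistency. Inserting the streamlined results into the original proof would still leave the loading matrix, its inverse and the $p$-dimensional slice means to be controlled. Here these steps disappear, and no result on factor models, matrix perturbation or inverse regression is quoted. We also distinguish the sample slices from the population slices, which the original proof does not do.

Section 2 describes the model and the estimator. Section 3 states the assumptions and the theorem, and compares them with the original ones. Section 4 concludes. The complete proof is in the Appendix.

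\section{Sufficient forecasting}

\subsection{Factor models and forecasting}

The target $y_{t+1}$ and the predictors $\bx_t\in\mathbb{R}^p$ satisfy
\begin{equation}\label{model}
y_{t+1}=g(\bPhi'\bff_t,\epsilon_{t+1}),\qquad \bx_t=\bB\bff_t+\bu_t,\qquad 1\le t\le T.
\end{equation}
Here $\bff_t\in\mathbb{R}^K$ holds the latent factors, $\bB$ is a nonrandom $p\times K$ loading matrix, and $g$ is unknown. The $K\times L$ matrix $\bPhi$ has orthonormal columns, whose span is the central subspace $S_{y|\bff}$. With $\bX=(\bx_1,\ldots,\bx_T)$, $\bU=(\bu_1,\ldots,\bu_T)$ and $\bF=(\bff_1,\ldots,\bff_T)'$, the factor model reads $\bX=\bB\bF'+\bU$.

Let $I_1,\ldots,I_H$ be consecutive intervals that partition the line, with $P(y_{t+1}\in I_h)=1/H$. The matrix to be estimated is
\begin{equation}\label{pop}
\Sig=\frac1H\sum_{h=1}^H\bmu_h\bmu_h',\qquad \bmu_h=E(\bff_t\mid y_{t+1}\in I_h).
\end{equation}
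Write $\bpsi_1,\ldots,\bpsi_L$ for its $L$ leading unit eigenvectors.

\subsection{The sliced covariance estimate}

Let $\hF=(\hf_1,\ldots,\hf_T)'$ be $\sqrt T$ times the matrix of the $K$ leading orthonormal eigenvectors of $\bX'\bX$. Put $n=T-1$ and $c=\lceil n/H\rceil$. List the times $1,\ldots,n$ in increasing order of $y_{t+1}$, breaking any ties at random (see Remark \ref{ties} for other rules). Cut the list into consecutive blocks $S_1,\ldots,S_H$, all but the last of size $c$, and set
\begin{equation}\label{est}
\hSig=\frac1H\sum_{h=1}^H\hmu_h\hmu_h',\qquad \hmu_h=\frac1c\sum_{t\in S_h}\hf_t.
\end{equation}
Its $L$ leading unit eigenvectors $\hpsi_1,\ldots,\hpsi_L$ are the estimated directions. Eigenvectors are determined only up to sign. As usual, we orient each column of $\hF$, and each $\hpsi_j$, to have a nonnegative inner product with the vector it estimates.

\citet{fxy17} also write the estimator with $(\hB'\hB)^{-1}\hB'\bx_t$ in place of $\hf_t$, where $\hB=\bX\hF/T$. The two forms agree: writing $\bX'\bX\hF=\hF\bV$ with $\bV$ diagonal gives $\hB'\hB=\bV/T$ and $\hB'\bX=\bV\hF'/T$. We use only \eqref{est}.

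\section{Asymptotic properties}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The distribution and quantile functions of $y_{t+1}$ are $G$ and $Q$. We let $p,T\to\infty$ at arbitrary relative speed, keeping $K$, $L$, $H$, $g$, $\bPhi$ and the law of $\{(\bff_t,\epsilon_{t+1})\}$ fixed. The constant $M\ge1$ does not depend on $p$ or $T$. We call $\diag(d_1,\ldots,d_r)$ \emph{$M$-separated} if
\[
d_1\le M\quad\text{and}\quad d_k-d_{k+1}\ge 1/M\quad(1\le k\le r),\qquad\text{where } d_{r+1}=0.
\]

\subsection{Assumptions}

\begin{assum}[Factors and loadings]\label{a1}\mbox{}\\
(1) The matrix $\bD=p^{-1}\bB'\bB$ is diagonal and $M$-separated.\\
(2) $E\bff_t=\bzero$, $E\bff_t\bff_t'=\bI_K$ and $\|T^{-1}\bF'\bF-\bI_K\|=O_p(T^{-1/2})$.\\
(3) $E(\bff_t\mid\bPhi'\bff_t)$ is linear in $\bPhi'\bff_t$.
\end{assum}

Condition (1) combines the pervasiveness and identification conditions of \citet{fxy17}. We label the factors by decreasing strength, and read their ``distinct entries'' as distinct uniformly in $p$. Condition (2) relaxes their exact identity $T^{-1}\bF'\bF=\bI_K$. Condition (3) is their linearity condition.

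\begin{assum}[Data generating process]\label{a2}
The process $\{(\bff_t,\epsilon_{t+1})\}$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le M\rho^k$ for some $\rho\in(0,1)$. The error $\epsilon_{t+1}$ is independent of $\bff_t$, $E\|\bff_t\|^4\le M$, and
\begin{equation}\label{cond}
E(\|\bff_t\|\mid y_{t+1})\le M\quad\text{a.s. on the event}\quad Q(\tfrac1{2H})\le y_{t+1}\le Q(1-\tfrac1{2H}).
\end{equation}
\end{assum}

In place of \eqref{cond}, the original has $E(\|\bff_t\|^2\mid y_{t+1})<\infty$. We read this as boundedness, in line with Assumption 2.2 in the preprint of \citet{lxyy22}. Condition \eqref{cond} is weaker. It leaves the tails of the target unrestricted, and so covers the Gaussian linear model.

\begin{assum}[Residuals and dependence]\label{a3}
For all $s,t\le T$,
\[
\|E\bu_t\bu_t'\|\le M,\qquad \var(\bu_s'\bu_t)\le Mp,\qquad\text{and}\qquad \sum_{s,t=1}^T|E\bu_s'\bu_t|\le MpT.
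\]
\end{assum}

These bounds follow from Assumption 3.3 of \citet{fxy17}. That assumption controls, respectively, the $\ell_1$ norm of $E\bu_t\bu_t'$, the fourth central moment of $\bu_s'\bu_t$, and $\sum_{i,j,s,t}|Eu_{is}u_{jt}|$.

\begin{remark}\label{literal}
The two readings above exclude no model that satisfies the original assumptions word for word. Indeed, if a stationary process has $\bF'\bF=T\bI_K$ almost surely, a shift by one period gives $\bff_{t+T}\bff_{t+T}'=\bff_t\bff_t'$. Mixing then makes $\bff_t\bff_t'$ independent of itself, hence equal to $\bI_K$. So $K=1$ and $|\bff_t|=1$, in which case separation reduces to pervasiveness and \eqref{cond} is automatic. Assumption \ref{a1}(2) avoids this degeneracy. Under Assumption \ref{a2}, its rate holds for any $K$ if the factors are serially independent or, by \eqref{dav} below, have a moment of order above four. \citet{bar26} also discusses how restrictive exact normalizations are for random factors.
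\end{remark}

\subsection{Rate of convergence}

The next result is Theorem 3.1 of \citet{fxy17}, under the conditions just listed.

\begin{thm}\label{main}
Let $\om=p^{-1/2}+T^{-1/2}$. In model \eqref{model}, Assumptions \ref{a1}--\ref{a3} imply
\begin{equation}\label{rate1}
\|\hSig-\Sig\|=O_p(\om).
\end{equation}
Suppose also that the top $L$ eigenvalues of $\Sig$ are positive and distinct. Then $\bpsi_1,\ldots,\bpsi_L$ is an orthonormal basis of $S_{y|\bff}$, and
\begin{equation}\label{rate2}
\|\hpsi_j-\bpsi_j\|=O_p(\om),\qquad j=1,\ldots,L.
\end{equation}
\end{thm}

Outside the degenerate case of Remark \ref{literal}, neither of our two readings can be dropped. The following examples show this; they play no part in the proof.

\begin{remark}[Distinct entries without separation]
Let $K=H=2$, let all factors and idiosyncratic errors be independent $N(0,1)$, and let $y_{t+1}=\bphi'\bff_t$, so that $\Sig=(2/\pi)\bphi\bphi'$. Take $\bB'\bB=p\bI_2$ and $\bphi=(1,0)'$, and let $\bR$ be the rotation by $\pi/4$. The parameters $(\bB,\bphi)$ and $(\bB\bR',\bR\bphi)$ give the same law for the data. Now multiply the first column of each loading matrix by $1+(pT)^{-1}$. The diagonal entries become distinct, while each law moves by a Kullback--Leibler divergence of at most $(2pT)^{-1}$. The $(1,1)$ entries of $\Sig$ are $2/\pi$ and $1/\pi$, so no estimator is consistent in both models.
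\end{remark}

\begin{remark}[Finite conditional moments without a bound]
Let $K=1$, $H=2$, $p=T$ and $n$ be even. Take $f_t$ independent $N(0,1)$, $x_{it}=f_t$ and $y_{t+1}=1/f_t$. Then $E(f_t^2\mid y_{t+1})$ is finite almost surely, and $\Sig=\mu^2$ with $\mu=\sqrt{2/\pi}$. Suppose the more frequent sign occurs $n/2+N$ times, so that $N/\sqrt n$ has a half-normal limit. The $N$ observations of that sign with the largest $|f_t|$ fall in the wrong slice. Let $\Delta$ be the sum of their absolute values divided by $c$. The smallest of these values diverges in probability, hence so does $\sqrt n\,\Delta$. Also $\Delta=o_p(1)$, by the Cauchy--Schwarz inequality. Since $\hF=\{1+O_p(T^{-1/2})\}\bF$, we get $\hSig=(\mu-\Delta)^2+O_p(T^{-1/2})$, and \eqref{rate1} fails.
\end{remark}

\section{Discussion}

We have derived the rate of sufficient forecasting by treating its two stages separately. The principal component stage never involves the target, and the slicing stage never involves the predictors. They are joined by the deterministic inequality \eqref{cs}. This is why the theorem needs no independence between $\{\bu_t\}$ and $\{(\bff_t,\epsilon_{t+1})\}$, and not even the condition $E(\bu_t\mid y_{t+1})=\bzero$ on which the original argument rests. Stationarity, mixing and eighth moments of the idiosyncratic errors are likewise unnecessary, as is a bound on the individual loadings.

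\appendix
\section{Appendix}

We quote two standard facts from probability. The first is the inequality of \citet{dav68}. If $Z_1$ and $Z_2$ are measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$, and $\kappa>2$, then
\begin{equation}\label{dav}
|\cov(Z_1,Z_2)|\le 12\,\alpha^{1-2/\kappa}\,(E|Z_1|^\kappa E|Z_2|^\kappa)^{1/\kappa}.
\end{equation}
The second is the probability integral transform \citep[Proposition 2.1]{rus09}. If $\eta_t$ is uniform on $(0,1)$ and independent of $y_{t+1}$, then
\begin{equation}\label{pit}
\xi_t=(1-\eta_t)\,G(y_{t+1}-)+\eta_t\,G(y_{t+1})
\end{equation}
is uniform on $(0,1)$, and $y_{t+1}=Q(\xi_t)$ almost surely. For continuous $G$, this is just $\xi_t=G(y_{t+1})$.

\subsection{Two lemmas}

The first lemma is deterministic, and its constants do not depend on the dimension.

\begin{lem}\label{eig}
Let $\bA$ be a symmetric $m\times m$ matrix, $\bW=(\bw_1,\ldots,\bw_r)$ an $m\times r$ matrix, and $\bD=\diag(d_1,\ldots,d_r)$ an $M$-separated matrix. Suppose that
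\[
\theta:=\|\bA-\bW\bD\bW'\|+\|\bW'\bW-\bI_r\|\le 1/(24M^2).
\]
Let $\bv_1,\ldots,\bv_m$ be orthonormal eigenvectors of $\bA$ with eigenvalues $\lambda_1\ge\cdots\ge\lambda_m$, and with $\bv_k'\bw_k\ge0$ for $k\le r$. Then $\|\bv_k-\bw_k\|\le17M^2\theta$ for $k\le r$.
\end{lem}

\begin{proof}
We have $\|\bW\|\le2$ and $\bA\bW-\bW\bD=(\bA-\bW\bD\bW')\bW+\bW\bD(\bW'\bW-\bI_r)$. Hence
\begin{equation}\label{res}
\sum_{i=1}^m(\lambda_i-d_k)^2(\bv_i'\bw_k)^2=\|\bA\bw_k-d_k\bw_k\|^2\le(4M\theta)^2.
\end{equation}
The weights $(\bv_i'\bw_k)^2$ sum to $\|\bw_k\|^2\ge1/4$, so some eigenvalue lies within $8M\theta\le1/(3M)$ of each $d_k$. By separation, these $r$ eigenvalues decrease strictly in $k$ and exceed $\theta$. But at most $r$ eigenvalues exceed $\theta$, because $\bv'\bA\bv\le\theta\|\bv\|^2$ on the subspace $\{\bW'\bv=\bzero\}$, which has codimension $r$. So they are $\lambda_1,\ldots,\lambda_r$, and $|\lambda_i-d_k|\ge1/(2M)$ for every $i\ne k$.

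Write $\bw_k=\beta\bv_k+\bz$, with $\beta\ge0$ and $\bz\perp\bv_k$. Now \eqref{res} gives $\|\bz\|\le8M^2\theta$. Moreover $|\beta-1|\le\|\bz\|+\bigl|\|\bw_k\|-1\bigr|\le\|\bz\|+\theta$. Therefore $\|\bv_k-\bw_k\|\le2\|\bz\|+\theta\le17M^2\theta$.
\end{proof}

The second lemma averages the true factors over the sample slices.

\begin{lem}\label{slice}
Under Assumption \ref{a2}, $\ c^{-1}\sum_{t\in S_h}\bff_t=\bmu_h+O_p(T^{-1/2})$ for each $h$.
\end{lem}

\begin{proof}
Break ties using independent uniform variables $\eta_t$, independent of everything else, and define $\xi_t$ by \eqref{pit}. Then $\xi_t$ is nondecreasing along the sorted list. The sets
\[
J_h=S_1\cup\cdots\cup S_h\qquad\text{and}\qquad J(q)=\{t\le n:\xi_t\le q\}
\]
are thus initial segments of that list, so of any two the larger contains the smaller. For a real function $z_t=\zeta(\bff_t,\xi_t)$, integrating out the $\eta_t$ and applying \eqref{dav} with $\kappa=4$ at each nonzero lag gives
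\begin{equation}\label{var}
\var\Bigl(\sum_{t\le n}z_t\Bigr)\le Cn\,(Ez_1^4)^{1/2},\qquad C=C(M,\rho).
\end{equation}

Put $q=h/H$. The event $\{y_{t+1}\in I_1\cup\cdots\cup I_h\}$ is contained in $\{\xi_t\le q\}$ and has the same probability. Hence \eqref{var} yields
\begin{equation}\label{cum}
\sum_{t\in J(q)}\bff_t=\frac nH(\bmu_1+\cdots+\bmu_h)+O_p(\sqrt n).
\end{equation}
It is enough to prove \eqref{cum} with $J_h$ in place of $J(q)$, since we can then take differences in $h$ and divide by $c=n/H+O(1)$. For $h=H$ the two sets coincide, so let $1\le h<H$.

Fix $\tau>0$, put $\delta=\tau/\sqrt n$, and take $n$ so large that $2H/n\le\delta\le1/(2H)$. The size $|J_h|=hc$ is within $H\le n\delta/2$ of $nq$. The sizes $|J(q\pm\delta)|$ have means $nq\pm n\delta$, and variances at most $Cn$ by \eqref{var}. By Chebyshev's inequality, $J(q-\delta)\subset J_h\subset J(q+\delta)$ with probability at least $1-8C/\tau^2$. On that event,
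\[
\Bigl\|\sum_{t\in J_h}\bff_t-\sum_{t\in J(q)}\bff_t\Bigr\|\le\sum_{t\le n}\|\bff_t\|\,1\{|\xi_t-q|\le\delta\}.
\]
Condition each summand on $(y_{t+1},\eta_t)$. Since $y_{t+1}=Q(\xi_t)$, the bound \eqref{cond} applies, and the right side has mean at most $2Mn\delta=2M\tau\sqrt n$. By Markov's inequality, the left side exceeds $\tau^2\sqrt n$ with probability at most $8C/\tau^2+2M/\tau$. As $\tau$ is arbitrary, it is $O_p(\sqrt n)$.
\end{proof}

\begin{remark}\label{ties}
If $G$ is continuous, the $\eta_t$ are not used, and the proof covers every tie-breaking rule. Every rule is also allowed for bounded factors, as in Remark \ref{literal}, because $J_h$ and $\{t\le n:y_{t+1}\in I_1\cup\cdots\cup I_h\}$ are always nested and their sizes differ by $O_p(\sqrt n)$.
\end{remark}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\emph{Step 1: the factors.} Assumption \ref{a3} gives $|E\bu_s'\bu_t|\le\max_tE\|\bu_t\|^2\le Mp$. Together with Assumption \ref{a1}, it yields $E\|\bF\|_F^2=KT$ and
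\begin{align*}
E\|\bB'\bU\|_F^2&=\sum_t\tr\{\bB'E(\bu_t\bu_t')\bB\}\le KM^2pT,\\
E\|\bU'\bU\|_F^2&=\sum_{s,t}\bigl\{\var(\bu_s'\bu_t)+(E\bu_s'\bu_t)^2\bigr\}\le MpT^2+M^2p^2T.
\end{align*}
Take $\bA=\bX'\bX/(pT)$, $\bW=\bF/\sqrt T$ and $\bD=\bB'\bB/p$. Expanding $\bX=\bB\bF'+\bU$ and using Markov's inequality,
\[
\|\bA-\bW\bD\bW'\|\le\frac{2\|\bF\|_F\|\bB'\bU\|_F+\|\bU'\bU\|_F}{pT}=O_p(\om).
\]
Also $\|\bW'\bW-\bI_K\|=O_p(T^{-1/2})$. Since $\om\to0$, Lemma \ref{eig} applies with probability tending to one, and gives $T^{-1/2}\|\hF-\bF\|_F=O_p(\om)$.

\medskip
\emph{Step 2: the sliced covariance.} As $|S_h|\le c$ and $T/c\to H$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Bigl\|\frac1c\sum_{t\in S_h}(\hf_t-\bff_t)\Bigr\|\le c^{-1/2}\|\hF-\bF\|_F=O_p(\om).
\end{equation}
By Lemma \ref{slice}, $\hmu_h=\bmu_h+O_p(\om)$. Comparing \eqref{est} with \eqref{pop} proves \eqref{rate1}.

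\medskip
\emph{Step 3: the directions.} We first repeat the argument of \citet{li91}. By linearity and $E\bff_t=\bzero$, we have $E(\bff_t\mid\bPhi'\bff_t)=\bGam\bPhi'\bff_t$ for some matrix $\bGam$. Multiplying on the right by $\bff_t'\bPhi$ and taking expectations shows that $\bGam=\bPhi$. Since $\epsilon_{t+1}$ is independent of $\bff_t$, it follows that $E(\bff_t\mid\bPhi'\bff_t,\epsilon_{t+1})=\bPhi\bPhi'\bff_t$. The target is a function of the conditioning variables, so $\bmu_h=\bPhi\bPhi'\bmu_h$. Thus the range of $\Sig$ lies in the $L$-dimensional space $S_{y|\bff}$.

If the top $L$ eigenvalues are positive and distinct, the columns of $\bPsi=(\bpsi_1,\ldots,\bpsi_L)$ therefore form an orthonormal basis of $S_{y|\bff}$. Moreover $\Sig=\bPsi\bLam\bPsi'$, where the fixed diagonal matrix $\bLam$ is $M_1$-separated for some $M_1$. Apply Lemma \ref{eig} with $\bA=\hSig$, $\bW=\bPsi$ and $\bD=\bLam$. Here $\theta=\|\hSig-\Sig\|$, so \eqref{rate2} follows from \eqref{rate1}.
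\end{proof}

\end{document}
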